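# How Robust Is the Kernel of a Supermodular Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *kernel* and the *Shapley value* are two classic ways to divide the payoff of a coalitional game. In supermodular ("convex") games, the kernel is a single point, equal to the nucleolus, and it can be computed in polynomial time from exact coalition values. In this paper, we ask how far this point can move when the values change slightly. We show that its Lipschitz constant over all $n$-player supermodular games, in the maximum norm, is $\Theta(\rho^n)$, where $\rho=(1+\sqrt{17})/4\approx1.28$. For the Shapley value, the constant is at most 2. The lower bound holds even if the games are monotone and only the grand coalition's value changes. We also give games in which one player's payoff rises and falls exponentially many times as that value grows. Finally, we show that the usual computational comparison of the two concepts is reversed when values must be estimated. For monotone supermodular games with values in $[0,1]$, approximating the kernel to a small constant additive error takes $\rho^{2n}$ noisy samples in the worst case, up to polynomial factors. In a class of influence games, approximating it within $1/200$ of the total payoff is #P-hard. In both settings, sampling approximates the Shapley value in polynomial time.

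## 1 Introduction

Coalitional game theory studies how players who cooperate should share what they produce. A solution concept turns the values of all coalitions into a payoff for each player. In practice those values are forecasts, measurements, or the output of simulations, so we should know how much the payoffs depend on small errors in them.

We consider *supermodular* games [22], in which a player adds at least as much to a coalition as to any of its subsets. Liben-Nowell, Sharp, Wexler, and Woods [14] compare two solution concepts in this domain. The kernel can be computed exactly with polynomially many oracle calls. The Shapley value cannot, although random sampling approximates it well in monotone games (see Maleki [16] for a corrected proof). They suggest that robustness explains the difference: the Shapley value responds to a change in any coalition's value, whereas the kernel responds only to the few coalitions that serve as best threats.

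That explanation concerns *how many* values matter. We ask *how much* they matter. If every value of a supermodular game moves by at most $\varepsilon$, how far can the kernel move?

### 1.1 Related Work: The Kernel of a Supermodular Game

Maschler, Peleg, and Shapley [17, 18] show that the kernel of a supermodular game is a single point, which is both the prekernel and the nucleolus. Kuipers [12] and Faigle–Kern–Kuipers [7] compute it in polynomial time, and Maggiorano–Sosso–Stauffer [15] give faster algorithms. All of these assume exact values.

Reijnierse–Potters [20] show that $2(n-1)$ coalitions determine the nucleolus of any game. Arin–Iñarra [2] characterize it in supermodular games through partitions and their complements. The uncrossing step in Section 4 is a standard technique, and the "groups" that it produces are relatives of their partitions. Our contribution there is to control how errors pass from one group to the next.

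In the edge synergy game, Deng–Papadimitriou [6] show that the nucleolus equals the Shapley value. Arin–Feltkamp [1] compute the kernel of games with a veto player by balancing threats against that player, and we follow the same approach in Section 6.

### 1.2 Related Work: Perturbing a Game

The nucleolus is continuous [21] and piecewise linear [11], so it has a finite Lipschitz constant for each $n$. Megiddo [19] shows that a player can lose when the grand coalition's value increases. Hokari [9] shows that this happens in four-player supermodular games, and Tauman–Zapechelnyuk [23] give a four-player example with an economic interpretation. These examples do not say how the loss can grow with $n$.

Kumabe–Yoshida [13] study Lipschitz constants of allocation rules for matching and spanning tree games, with respect to the $\ell_1$ norm on edge weights. Among other results, they show that every core selection for assignment games has constant $\Omega(n)$. Their games are not supermodular in general. Yan–Procaccia [25] give an exponential lower bound for learning the nucleolus of a general game from sampled coalitions. The obstacle there is that most coalitions go unseen, whereas our lower bound holds when every value but one is known exactly. Delbianco–Tohmé [5] report an experiment in which the nucleolus is about as stable under resampling as the Shapley value. Our results concern the worst case.

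To our knowledge, neither a superpolynomial lower bound nor a $2^{O(n)}$ upper bound was known for the Lipschitz constant of the kernel on supermodular games.

### 1.3 Our Results

Throughout, $\rho=(1+\sqrt{17})/4$ is the positive root of $\rho^2=\rho/2+1$.

Our main result determines the Lipschitz constant up to a constant factor. If two supermodular games differ by at most $\varepsilon$ on every coalition, then their kernels differ by at most $4\rho^n\varepsilon$ for every player (Theorem 5). Conversely, for every $n\ge9$ there is a monotone supermodular game in which adding one unit to the grand coalition's value *costs* some player at least $\rho^n/50$ units (Theorem 8).

Instability, at a smaller exponential rate, also arises in simple games that model a hierarchy. An exponentially small relative increase in the grand coalition's value can cut a player's share from nearly one half to nearly nothing (Theorem 10). A player's payoff can also be an iterated tent map of that value, so that it oscillates $2^{\Omega(n)}$ times (Theorem 11).

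We then turn to computation. Suppose that a monotone supermodular game has values in $[0,1]$, and that each query returns a random bit with the correct mean. For small $\varepsilon$, approximating the kernel to additive error $\varepsilon$ takes $\rho^{2n}/\varepsilon^2$ queries, up to a factor $\mathrm{poly}(n,\log(1/\varepsilon))$ (Theorem 12). The Shapley value needs only $O(n\log n/\varepsilon^2)$. For explicitly given influence games, approximating the kernel within $1/200$ of the total payoff is #P-hard under Turing reductions (Theorem 13).

Sections 2 and 3 give definitions and two routine lemmas. Sections 4 and 5 prove the matching bounds. Section 6 studies hierarchies, and Section 7 gives the computational consequences.

## 2 Model and Definitions

A game on a set $N$ of $n\ge2$ players is a function $v:\mathscr P(N)\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. It is *supermodular* if
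$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T)\qquad\text{for all }S,T\subseteq N,$$
and *strictly* supermodular if the inequality is strict unless $S$ and $T$ are nested. A function is *submodular* if its negative is supermodular. A game is *zero-normalized* if $v(\{i\})=0$ for all $i$. A zero-normalized supermodular game is monotone. Increasing $v(N)$ preserves all of these properties of a game.

For $x\in\mathbb R^N$, write $x(S)=\sum_{i\in S}x_i$. The allocation $x$ is *efficient* if $x(N)=v(N)$. The *slack* of a coalition $S$ is $g(S)=x(S)-v(S)$. If $v$ is supermodular, then $g$ is submodular.

**Definition 1.** *A* best threat *of $i$ against $j$ is a coalition of minimum slack among those that contain $i$ but not $j$. An allocation is* balanced *if, for all $i\ne j$, the best threats of $i$ against $j$ and of $j$ against $i$ have equal slack.*

We use the following theorem of Maschler, Peleg, and Shapley [17, 18]. A supermodular game $v$ has exactly one efficient, balanced allocation. This allocation is the only point of the kernel, it equals the nucleolus, and all of its slacks are nonnegative. We denote it by $\kappa(v)$.

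**Definition 2.** *The* sensitivity *$L_n$ is the least number such that*
$$\max_i|\kappa_i(v)-\kappa_i(v')|\le L_n\cdot\max_S|v(S)-v'(S)|$$
*for all $n$-player supermodular games $v$ and $v'$.*

A player's Shapley value is her expected marginal contribution when the players arrive in uniformly random order. Each marginal contribution is a difference of two values, so the corresponding constant for the Shapley value is at most 2.

## 3 Certifying and Tracking the Kernel

The two lemmas in this section are routine. The first lets us verify a proposed kernel by comparing every player with one fixed player.

**Lemma 3.** *Let $x$ be an efficient allocation of a supermodular game $v$. Fix a player $r$ and real numbers $\lambda_i$ for $i\ne r$, and set $\lambda_r=\infty$. Suppose that*

*(a) for each $i\ne r$, every coalition containing exactly one of $i$ and $r$ has slack at least $\lambda_i$; and*

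*(b) for all $i\ne j$, some coalition containing $i$ but not $j$ has slack $\min(\lambda_i,\lambda_j)$.*

*Then $x=\kappa(v)$.*

*Proof.* A coalition that separates $i$ from $j$ separates one of them from $r$, so its slack is at least $\min(\lambda_i,\lambda_j)$. By (b), this bound is attained in both directions. Hence $x$ is balanced. □

The second lemma is a special case of Kohlberg's result [11].

**Lemma 4.** *If $v$ and $v'$ are supermodular, then $\kappa((1-\tau)v+\tau v')$ is a continuous, piecewise affine function of $\tau\in[0,1]$, with finitely many pieces.*

*Proof.* For each ordered pair $(i,j)$, choose a coalition containing $i$ but not $j$. Consider the pairs $(\tau,x)$ for which $x$ is efficient and balanced and the chosen coalitions are best threats. These pairs form a polyhedron with at most one $x$ for each $\tau$. The polyhedron is therefore empty, or the graph of an affine function on a closed interval. There are finitely many choices, and their intervals cover $[0,1]$. □

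## 4 An Upper Bound on Sensitivity

**Theorem 5.** *For every $n\ge2$, we have $L_n\le4\rho^n$.*

When the game changes, the kernel moves so as to keep opposing threats tied. We will work through the resulting linear equations in order of increasing slack. Supermodularity will let us summarize each stage by just two numbers, a total gain and a total loss.

We first describe the best threats. Let $v$ be *strictly* supermodular, let $g$ be the slack function at $\kappa(v)$, and fix a player $r$. For $i\ne r$, let $\lambda_i$ be the common slack of the best threats between $i$ and $r$. For nonempty $X\subseteq N\setminus\{r\}$, define
$$g_1(X)=g(X),\qquad g_2(X)=g(N\setminus X),\qquad \lambda(X)=\max_{i\in X}\lambda_i .$$
Both $g_1(X)$ and $g_2(X)$ are at least $\lambda(X)$. We say that $X$ is *tight of type $a$* if $g_a(X)=\lambda(X)$. (A set may have both types.) The *head* of a tight set is
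$$H(X)=\{i\in X:\lambda_i=\lambda(X)\}.$$
The best threats between $i$ and $r$ show that each $i\ne r$ lies in the head of a tight set of each type.

**Lemma 6.** *Let $X$ and $Y$ be tight sets.*

*(a) If they have the same type and $Y$ meets $H(X)$, then $X$ and $Y$ are nested.*

*(b) If they have opposite types, $H(X)\not\subseteq Y$, and $H(Y)\not\subseteq X$, then $X$ and $Y$ are disjoint.*

*Proof.* In (a), let $a$ be the common type. Then $g_a(X\cap Y)\ge\lambda(X)=g_a(X)$ and $g_a(X\cup Y)\ge\lambda(Y)=g_a(Y)$. Strict submodularity forces $X$ and $Y$ to be nested.

In (b), say that $X$ has type 1, and put $W=N\setminus Y$. Then
$$g(X\cap W)=g_1(X\setminus Y)\ge\lambda(X)=g(X),\qquad g(X\cup W)=g_2(Y\setminus X)\ge\lambda(Y)=g(W).$$
Thus $X$ and $W$ are nested. Since $r\in W\setminus X$, we have $X\subseteq W$. □

If two heads intersect, then they have the same $\lambda$-value, and Lemma 6 shows that one contains the other. The inclusion-maximal heads therefore partition $N\setminus\{r\}$. Call them *groups*, and list them in nondecreasing order of $\lambda$, breaking ties arbitrarily.

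For each group $G$, fix a tight set $T$ with $H(T)=G$. Every member of $G$ lies in the head of a tight set of the opposite type, and that head is contained in $G$. Taking the maximal such heads, we obtain tight sets $S_1,\dots,S_k$, of the type opposite to $T$, whose heads partition $G$. Define
$$C(G)=T\cap(S_1\cup\dots\cup S_k).$$
Note that $k\le|G|$, that $S_j\cap G=H(S_j)$, and that $G\subseteq C(G)$. Any member of $T$ or $S_j$ outside $G$ has a smaller $\lambda$-value, and so lies in an earlier group.

**Lemma 7.** *If $X$ is a tight set whose head lies in a group later than $G$, then $X$ either contains $C(G)$ or is disjoint from it.*

*Proof.* The head $H(X)$ is disjoint from $T$ and from every $S_j$. In particular, $X$ is contained in none of these sets.

Suppose that $X$ has the type of $T$. If $X$ meets $G$, then $X\supseteq T$ by Lemma 6(a). Otherwise, $X$ is disjoint from every $S_j$ by Lemma 6(b).

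Now suppose that $X$ has the type of the $S_j$. If $X\supseteq G$, then $X$ contains every $S_j$ by Lemma 6(a). Otherwise, $X$ is disjoint from $T$ by Lemma 6(b). □

*Proof of Theorem 5.* Let $v\ne v'$ be supermodular, and put $e=v'-v$. By scaling, assume that $\max_S|e(S)|=1$. We may also assume that both games are strictly supermodular: add $\eta|S|^2$ to each, and let $\eta\to0$ using Lemma 4.

By Lemma 4, we can cut $[0,1]$ into finitely many intervals such that, in the interior of each, $\kappa(v+\tau e)$ is affine and any two slacks are either always equal or never equal. Let $y$ be the derivative of the kernel on one such interval. It suffices to show that $|y_r|\le4\rho^n$ for each player $r$.

Apply the construction above to $r$ and to the game at an interior point of the interval. Efficiency gives $y(N)=e(N)$. If $g(U)=g(N\setminus D)$ at this point, then the equality holds throughout the interval, and differentiating gives
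$$y(U)+y(D)=e(U)+e(N)-e(N\setminus D).$$
For each group, the sets $T$ and $S_j$ have opposite types and equal $\lambda$-values. Hence
$$|y(S_j)+y(T)|\le3\qquad(j=1,\dots,k).\tag{1}$$

We process the groups in order, maintaining a partition of the processed players into *blocks*. Each block is $C(G')$ for some processed group $G'$. When we reach $G$, Lemma 7 shows that none of its sets $T,S_1,\dots,S_k$ splits a block. Thus $C=C(G)$ is the union of $G$ and some blocks, and we replace those blocks by $C$. Let $P$ be the sum of $y(K)$ over the blocks $K$ with $y(K)>0$, and let $Q$ be the sum of $-y(K)$ over the other blocks. Initially $P=Q=0$.

Consider the step that processes $G$, and put $\theta=k/(k+1)$. Let $m_i$ be the number of sets $S_j$ that contain $i$, and define
$$c_i=\frac{m_i+k\cdot\mathbf 1[i\in T]}{k+1}-\mathbf 1[i\in C].$$
Summing (1) over $j$ and dividing by $k+1$ gives
$$\Big|\,y(C)+\sum_ic_iy_i\,\Big|\le3\theta .$$
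The coefficient $c_i$ equals $(m_i-1)/(k+1)$ on $C$, equals $\theta$ on $T\setminus C$, and equals $m_i/(k+1)$ outside $T$. In every case $0\le c_i\le\theta$. It vanishes on $G$, where $m_i=1$, and on all other unprocessed players. It is also constant on each old block. Therefore $-\theta Q\le\sum_ic_iy_i\le\theta P$, and
$$-\theta(P+3)\le y(C)\le\theta(Q+3).$$

Write $p=P+3$ and $q=Q+3$. Removing blocks increases neither number, and the new block increases at most one. After the step, the pair $(p,q)$ is thus coordinatewise at most $(p+\theta q,\,q)$ or at most $(p,\,q+\theta p)$. Each of these two linear maps has Euclidean operator norm
$$\frac{\theta+\sqrt{\theta^2+4}}{2}.$$
If $k=1$, then $\theta=1/2$ and this norm is exactly $\rho$. If $k\ge2$, it is less than $(1+\sqrt5)/2<1.62<\rho^2$. In both cases the length of $(p,q)$ grows by a factor of at most $\rho^{|G|}$.

The pair starts at $(3,3)$, so its final length is at most $3\sqrt2\,\rho^{n-1}$. At the end the blocks partition $N\setminus\{r\}$, and hence
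$$|y_r|=|e(N)-P+Q|\le1+\max(P,Q)\le3\sqrt2\,\rho^{n-1}<4\rho^n.\qquad\square$$

## 5 A Matching Lower Bound

The proof above suggests what a worst case should look like. Every group should be a single player, and gains and losses should alternate. We now build such a game. For a game $v$ and $\delta\ge0$, let $v^{\delta}$ be the game obtained by adding $\delta$ to $v(N)$ and changing nothing else.

**Theorem 8.** *For every $n\ge9$, there are a monotone supermodular game $v$ with $11\rho^n\le v(N)\le100\rho^n$ and a player $t$ such that*
$$\kappa_t(v^\delta)\le\kappa_t(v)-\delta\rho^n/50\qquad\text{for all }\delta\in[0,1].$$
*Consequently, $L_n=\Theta(\rho^n)$.*

*Proof.* Let $N=\{1,\dots,n\}$. For $t<n$, let $E_t$ consist of $t$ and all smaller players of the opposite parity. Set
$$(U_t,D_t)=\begin{cases}(E_t,\{t\})&\text{if $t$ is odd}\\(\{t\},E_t)&\text{if $t$ is even.}\end{cases}$$
We will arrange that $U_t$ and $N\setminus D_t$ are the best threats between $t$ and every larger player.

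*The slack function.* For $i<n$, let $A_i$ consist of $n$ and all players larger than $i$ of the opposite parity. Define
$$f_i(S)=\mathbf 1[i\in S,\ n\notin S]+2\cdot\mathbf 1[i\notin S,\ S\cap A_i\ne\emptyset],$$
$$h(S)=\sum_{i<n\text{ even}}\rho^if_i(S)+\sum_{i<n\text{ odd}}\rho^if_i(N\setminus S).$$
Each indicator in $f_i$ can be written as $\mathbf 1[S\cap Z\ne\emptyset]-\mathbf 1[z\in S]$ with $z\in Z$, and so is submodular. Complementation preserves submodularity. Thus $h$ is submodular, and $h(\emptyset)=h(N)=0$.

Let $X$ be a nonempty set with largest element $t<n$. We claim that
$$h(X)\ge h(U_t)+\sum_{i\in X\triangle U_t}\rho^i,\qquad h(N\setminus X)\ge h(N\setminus D_t)+\sum_{i\in X\triangle D_t}\rho^i.\tag{2}$$
To check this, note that $f_i(N\setminus X)=2\cdot\mathbf 1[i\in X]$. Also, $f_i(X)$ is 1 if $i\in X$, is 2 if $i\notin X$ and $X$ meets $A_i$, and is 0 otherwise. Hence the terms with $i>t$ vanish, and the term with $i=t$ does not depend on $X$. For the terms with $i<t$, there are two cases.

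- Consider $h(X)$ with $t$ even, or $h(N\setminus X)$ with $t$ odd. All of these terms vanish when $X=\{t\}$. In general they are nonnegative, and the $i$th term is at least $\rho^i$ if $i\in X$.
- Consider $h(X)$ with $t$ odd, or $h(N\setminus X)$ with $t$ even. If $i$ has the parity of $t$, its term is $2\rho^i$ when $i\in X$ and 0 otherwise. If $i$ has the opposite parity, then $t\in X\cap A_i$, so its term is $\rho^i$ when $i\in X$ and $2\rho^i$ otherwise.

This proves (2). Because $\rho^2-1=\rho/2$, we have $\sum_{i\in E_t\setminus\{t\}}\rho^i\le2\rho^t$. The same two cases therefore show that $h(U_t)$ and $h(N\setminus D_t)$ lie in $[\rho^t,4\rho^t]$.

For $1\le t<n$, put $\alpha_t=15\rho^t-h(U_t)$ and $\beta_t=15\rho^t-h(N\setminus D_t)$. These numbers lie in $[11\rho^t,14\rho^t]$. Put $\alpha_0=\beta_0=0$ and $\alpha_n=\beta_n=15\rho^n$. Since $11\rho>14$, both sequences are increasing. With $\max\emptyset=0$, define
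$$g(S)=\alpha_{\max S}+\beta_{\max(N\setminus S)}-15\rho^n+h(S).$$
An increasing function of $\max S$ is submodular, so $g$ is submodular. Also $g(\emptyset)=g(N)=0$. For $\max X=t<n$, inequality (2) becomes
$$g(X)\ge15\rho^t+\sum_{i\in X\triangle U_t}\rho^i,\qquad g(N\setminus X)\ge15\rho^t+\sum_{i\in X\triangle D_t}\rho^i,\tag{3}$$
with equality at $X=U_t$ and $X=D_t$, respectively.

*The game.* Let $x_i=g(\{i\})$ and $v(S)=x(S)-g(S)$. This game is supermodular and zero-normalized, and hence monotone. The allocation $x$ is efficient and has slack function $g$. For $t<n$ we have $h(\{t\})\le6\rho^t$, so $0\le x_t\le20\rho^t$. Using $\sum_{i<n}\rho^i\le4\rho^n$, we also have
$$11\rho^n\le15\rho^{n-1}\le x_n\le14\rho^{n-1}+8\rho^n\le20\rho^n.$$
Thus $11\rho^n\le v(N)\le100\rho^n$.

*The perturbation.* Define $y$ by $y_t+y(E_t)=1$ for $t<n$, together with $y(N)=1$. Then $y_1=1/2$ and $y_2=1/4$. Subtracting the equations for $t$ and $t+2<n$ gives $y_{t+2}=y_t-y_{t+1}/2$. The characteristic roots are $1/\rho$ and $-\rho$, and so, for $t<n$,
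$$y_t=\Big(\frac12+B\Big)\rho^{-t}-B(-\rho)^t,\qquad\text{where } B=\frac{5-\sqrt{17}}{4\sqrt{17}}=0.0531\ldots\tag{4}$$
In particular, $|y_t|\le\rho^t/2$.

We claim that $\kappa(v^\delta)=x+\delta y$ for all $\delta\in[0,1]$. This allocation is efficient, and it gives each $S\ne N$ the slack $g(S)+\delta y(S)$. Since $y(U_t)+y(D_t)=y(N)$, the coalitions $U_t$ and $N\setminus D_t$ have the same slack,
$$\lambda_t=15\rho^t+\delta y(U_t).$$
Here $y(U_t)$ is $y_t$ or $1-y_t$, so $13.5\rho^t\le\lambda_t\le16.5\rho^t$. Since $13.5\rho>16.5$, the $\lambda_t$ are increasing.

We apply Lemma 3 with $r=n$. A coalition that separates $i$ from $n$ is $X$ or $N\setminus X$ for some $X$ with $i\le t=\max X<n$. By (3) and the bounds $|y_j|\le\rho^j$ for $j<n$, its slack is at least $\lambda_t\ge\lambda_i$. This gives (a). For $i<j$, the coalitions $U_i$ and $N\setminus D_i$ give (b) in the two directions. The claim follows.

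Finally, let $t$ be the largest even number below $n$, so that $t\ge8$ and $t\ge n-2$. Since $\rho^{16}>52$, equation (4) gives $y_t\le-\rho^t/25\le-\rho^n/50$. □

## 6 Instability in Hierarchies

The game in Section 5 was designed to attain the exact rate. Exponential sensitivity also appears in much more ordinary games.

A *hierarchy game* has nonempty ranks $R_1,\dots,R_m$, from lowest to highest, and a director $r$ above them all. Rank $\ell$ has $k_\ell$ players. Each of them owns a project worth $w_\ell>0$, which requires its owner, everyone of higher rank, and the director. A coalition earns the worth of all projects that it can carry out, and the grand coalition earns an additional bonus $\delta\ge0$.

This is an edge synergy game on a hypergraph, so it is monotone and supermodular. It is also zero-normalized. Without the bonus, it is an additive game with a permission structure in the sense of Gilles–Owen–van den Brink [8]. With a single rank of three players, it is the kind of example given by Tauman–Zapechelnyuk [23]. We show that stacking ranks composes their effects.

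**Lemma 9.** *In a hierarchy game, put $s_0=\delta$, and for $\ell=1,\dots,m$ define*
$$z_\ell=w_\ell+\min\Big\{\frac{s_{\ell-1}-w_\ell}{2},\ \frac{s_{\ell-1}-w_\ell}{k_\ell+1}\Big\},$$
$$s_\ell=w_\ell+\max\Big\{\Big(\frac{k_\ell}{2}-1\Big)(w_\ell-s_{\ell-1}),\ \frac{s_{\ell-1}-w_\ell}{k_\ell+1}\Big\}.$$
*If $z_1\le\dots\le z_m$, then the kernel pays $z_\ell$ to each player of rank $\ell$ and $s_m$ to the director.*

*Proof.* The definitions give $s_\ell=s_{\ell-1}+k_\ell(w_\ell-z_\ell)$, so the proposed allocation is efficient. Also $z_1\ge0$, so every $z_\ell$ is nonnegative. We apply Lemma 3 with $\lambda_i=z_\ell$ for $i\in R_\ell$.

A coalition containing $i$ but not $r$ has value zero. Its slack is therefore at least $\lambda_i$, with equality for $\{i\}$.

Now let $D\subseteq N\setminus\{r\}$ be nonempty, with highest rank $\ell$, and put $a=|D\cap R_\ell|$. The coalition $N\setminus D$ forfeits the bonus, all projects below rank $\ell$, and $a$ projects of rank $\ell$. Its slack is the amount forfeited minus the payments to $D$. Hence
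$$g(N\setminus D)\ge s_{\ell-1}+a(w_\ell-z_\ell)\ge z_\ell .$$
The first inequality is an equality if $D$ contains all lower ranks. The second is equivalent to $z_\ell\le w_\ell+(s_{\ell-1}-w_\ell)/(a+1)$. It therefore holds for $1\le a\le k_\ell$, with equality for $a=1$ or for $a=k_\ell$.

Since the $z_\ell$ are nondecreasing, condition (a) follows. Moreover, each $j\in R_\ell$ belongs to a set $D_j$ of highest rank $\ell$ with $g(N\setminus D_j)=\lambda_j$. For (b), use $N\setminus D_j$ if $i$ is above $j$ in the hierarchy, and $\{i\}$ otherwise. □

**Amplifiers.** Fix $k\ge6$, $a\ge0$, and $d>0$, and put $q=k/2-1$. Give every rank $k$ players, and set
$$w_\ell=a+d(1+q+\dots+q^{\ell-1}).$$
We use this formula also to define $w_0=a$ and $w_{m+1}$. Suppose that $\delta\in[a,a+d]$. By induction,
$$s_\ell=w_\ell+q(w_\ell-s_{\ell-1})\in[w_\ell,w_{\ell+1}]\qquad\text{and}\qquad z_\ell\in[w_{\ell-1},w_\ell].$$
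Thus Lemma 9 applies. The director's payoff is an affine function of $\delta$, with slope $(-q)^m$, that maps $[a,a+d]$ onto $[w_m,w_{m+1}]$. We call this game an *amplifier* for $[a,a+d]$.

**Theorem 10.** *For every $k\ge6$ and odd $m$, there is a hierarchy game on $km+1$ players with the following property. Increasing $v(N)$ by a factor of at most $1+(k/2-1)^{-m}$ reduces the director's share of $v(N)$ in the kernel from at least $1/2-2/k$ to at most $1/k$.*

*Proof.* Take the amplifier for $[0,1]$, and increase $\delta$ from 0 to 1. Because $m$ is odd, the director's payoff falls from $w_{m+1}$ to $w_m$. Since $w_{\ell+1}\ge qw_\ell$, the initial total $v(N)=k\sum_{\ell\le m}w_\ell$ satisfies
$$q^m\le kw_m\le v(N)\le kw_m\,\frac{q}{q-1}.$$
The initial share is thus at least $(q-1)/k=1/2-2/k$, and the final share is at most $1/k$. □

For large $k$, this is almost the entire possible range. Indeed, the kernel $x$ of a zero-normalized supermodular game pays any player $r$ at most $v(N)/2$. To see this, let $N\setminus D_i$ be a best threat of $r$ against $i$. The sets $D_i$ have union $N\setminus\{r\}$, and $D\mapsto g(N\setminus D)$ is nonnegative and submodular, hence subadditive. By balance,
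$$x_r=g(\{r\})\le\sum_{i\ne r}g(N\setminus D_i)\le\sum_{i\ne r}g(\{i\})=v(N)-x_r .$$

**Oscillators.** An amplifier uses only one branch of the maximum in Lemma 9. With both branches, a rank can fold an interval onto itself. Let $\Lambda(u)=\min\{3u,\ 9-3u/2\}$. This tent map sends each of $[0,2]$ and $[2,6]$ onto $[0,6]$.

**Theorem 11.** *For every $m\ge1$, there is a hierarchy game on $17m+1$ players, whose projects have integer worths at most $3m$, in which the director's kernel payoff is $3m+\Lambda^m(\delta)$ for every bonus $\delta\in[0,6]$. Here $\Lambda^m$ is the $m$th iterate. In particular, as $v(N)$ increases by 6, this payoff rises from $3m$ to $3m+6$ and falls back $2^{m-1}$ times.*

*Proof.* Use $2m$ ranks. For $j=1,\dots,m$, rank $2j-1$ has 3 players with projects worth $3j-1$, and rank $2j$ has 14 players with projects worth $3j$. Suppose that $s_{2j-2}=3(j-1)+u$ with $u\in[0,6]$. Then
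$$s_{2j-1}=3j-1+\max\Big\{\frac{2-u}2,\frac{u-2}4\Big\}\in[3j-1,3j],$$
and so $s_{2j}=3j+6(3j-s_{2j-1})=3j+\Lambda(u)$. Furthermore,
$$3j-2\le z_{2j-1}\le s_{2j-1}\le z_{2j}\le3j.$$
By induction, the $z_\ell$ are nondecreasing and $s_{2m}=3m+\Lambda^m(\delta)$. Now apply Lemma 9. □

## 7 Approximating the Kernel from Estimated Values

We consider two settings in which coalition values can be estimated by sampling. In this section, errors are additive and must hold for every player.

**Noisy oracles.** Let $v$ be monotone and supermodular, with values in $[0,1]$. On query $S$, a *noisy oracle* returns an independent random bit with mean $v(S)$. Querying the prefixes of a random permutation gives an unbiased estimate in $[-1,1]$ of every player's Shapley value. By Hoeffding's inequality, $O(n\log n/\varepsilon^2)$ queries approximate the Shapley value within $\varepsilon$ with probability $3/4$.

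**Theorem 12.** *Let $n\ge9$ and $0<\varepsilon\le10^{-5}$. For monotone supermodular games with values in $[0,1]$, approximating the kernel within $\varepsilon$ with probability $3/4$ requires $\Omega(\rho^{2n}/\varepsilon^2)$ noisy queries in the worst case. It can be done with $\mathrm{poly}(n,\log(1/\varepsilon))\cdot\rho^{2n}/\varepsilon^2$ noisy queries.*

*Proof.* For the lower bound, take $v$ and $v^\delta$ from Theorem 8 with $\delta=3\cdot10^4\varepsilon$, and divide both by $200\rho^n$. The two kernels differ by at least $3\varepsilon$ for some player, so the algorithm must distinguish the games. They differ only at $N$, where their values lie in $[0.05,0.51]$ and are $150\varepsilon\rho^{-n}$ apart. Each query therefore adds $O(\varepsilon^2\rho^{-2n})$ to the Kullback–Leibler divergence between the two distributions of transcripts. By Pinsker's inequality, the total divergence must be $\Omega(1)$.

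For the upper bound, let $\eta$ be the largest power of 2 that is at most $\varepsilon/(8n^2\rho^n)$. For each coalition $S$, let $\tilde v(S)$ be the average of $O(n/\eta^2)$ queries to $S$. By Hoeffding's inequality and a union bound, with probability $3/4$ all $2^n$ estimates are within $\eta$. We restore supermodularity by the familiar device of adding a convex function of size:
$$v'(S)=\tilde v(S)+2\eta|S|(|S|-1).$$
The errors lower each second difference $v(S\cup\{i,j\})-v(S\cup\{i\})-v(S\cup\{j\})+v(S)$ by at most $4\eta$, and the added term raises it by $4\eta$. Thus $v'$ is supermodular. It is within $2\eta n^2$ of $v$, so $\kappa(v')$ is within $\varepsilon$ of $\kappa(v)$ by Theorem 5.

The kernel of a supermodular game with rational values can be computed from an exact oracle in time polynomial in $n$ and the bit length of the values [7, 12]. We run this algorithm on $v'$, drawing the samples for a coalition only when its value is first requested, and stopping if the time bound is exceeded. Only $\mathrm{poly}(n,\log(1/\varepsilon))$ coalitions are ever sampled. □

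The same proof applies when the errors are bounded but adversarial. Errors of at most $\eta$ allow a polynomial-time approximation within $\varepsilon$, while errors of $150\varepsilon\rho^{-n}$ make it impossible. In the worst case, then, the values must be known to $n\log_2\rho+\log_2(1/\varepsilon)\pm O(\log n)$ bits, or about $0.357$ bits per player.

**Influence games.** Consider a directed graph in which each edge is *live* independently with a given rational probability, as in the independent cascade model [10]. Some nodes are players, and the rest are customers. A coalition $S$ earns one unit for each customer who is reached along live edges by some player in $S$ and by no player outside $S$. Let $v(S)$ be its expected earnings. Equivalently, $v(N)-v(N\setminus S)$ is the expected number of customers that $S$ reaches.

This *influence game* is an average of hypergraph synergy games, so it is monotone and supermodular. Its Shapley value can be approximated within $\varepsilon$, with high probability, in time polynomial in the input size and $1/\varepsilon$. As in Chen–Teng [3], one samples the live edges and splits each customer equally among the players who reach her.

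**Theorem 13.** *Approximating the kernel of an influence game within $v(N)/200$ is #P-hard under Turing reductions, even when $v(N)\ge1$.*

*Proof.* Let $\Gamma$ be a directed graph with $p$ nodes, $b$ edges, and edge probabilities in $\{1/2,1\}$. Let $\delta\in[1,p]$ be the expected number of nodes reached from a given source, counting the source. Computing $\delta$ is #P-hard [4]. Indeed, attaching a new leaf to a node by a sure edge increases $\delta$ by the probability of reaching that node, which is #P-hard to compute [24].

Any hierarchy game with bonus $\delta$ and rational worths $w_\ell\ge1$ can be written as an influence game without knowing $\delta$. For the bonus, make the nodes of $\Gamma$ customers, and add a sure edge from every player to the source. For a project worth $w$, add a customer with sure edges from the players that the project requires. Give this customer edges to $\lceil w\rceil$ new customers, each with probability $(w-1)/\lceil w\rceil$.

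We maintain an interval $[a,a+d]$ containing $\delta$, starting with $a=1$ and $d=p$. In each round, let $m$ be the least positive integer with $2^md\ge(6m+1)p$, and build the amplifier for $[a,a+d]$ with $k=6$ and $m$ ranks. Then $m=O(\log(2p/d))$, and $1\le w_\ell\le p+2^\ell d=O(mp)$. Also,
$$v(N)=\delta+6\sum_{\ell\le m}w_\ell\le(6m+1)p+12\cdot2^md\le13\cdot2^md.$$
The director's payoff is a known affine function of $\delta$ with slope $\pm2^m$. An approximation within $v(N)/200$ therefore determines $\delta$ within $13d/200<d/8$. This identifies a $j\in\{0,1,2\}$ for which $[a+jd/4,\ a+jd/4+d/2]$ contains $\delta$, and we continue with that interval.

Each round halves $d$, and $\delta$ is a multiple of $2^{-b}$. After $O(b+\log p)$ rounds, each on an instance of polynomial size, we know $\delta$ exactly. □

Our hierarchy games use large hyperedges. When all hyperedges have size two, the kernel equals the Shapley value [6] and is equally robust. We do not know whether hyperedges of bounded size already allow exponential sensitivity.
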